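# On the Coderivative of the Projection Operator onto Power Cones and Three-dimensional Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute, at every point, the limiting (Mordukhovich) coderivative of the metric projection onto the cone $\{(\xi,y)\in\mathbb R^m_+\times\mathbb R^n\mid g(y)\le\xi_1^{\alpha_1}\cdots\xi_m^{\alpha_m}\}$. The weights are positive with sum one, and $g$ is the gauge of any convex body with the origin in its interior. The formula involves one second-order object associated with $g$. We evaluate it for the $\ell_p$-norms with $1<p<\infty$ and for a residual set of gauges in every dimension. This gives explicit formulas for the $p$-order cones and the generalized power cones. For every proper cone in $\mathbb R^3$, including the exponential cone, we obtain explicit formulas at all points of the cone and of its polar, without smoothness assumptions. The theorem of Outrata and Sun is the case $m=1$, $g=\|\cdot\|_2$. Criteria for the Aubin property of complementarity problems follow.

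**Keywords** Power cone · $p$-order cone · Exponential cone · Projection · Limiting coderivative · Aubin property

**Mathematics Subject Classification** 49J52 · 49J53 · 52A20 · 90C33

## 1 Introduction

Many conic models use cones that are not symmetric. The standard examples are the $p$-order cones, the power cones and the exponential cone [2]. All $p$-order and power cones belong to the family

$$K=\{(\xi,y)\in\mathbb R^m_+\times\mathbb R^n\mid g(y)\le \xi^\alpha\},\qquad \xi^\alpha:=\prod_{i=1}^m\xi_i^{\alpha_i}.\tag{1.1}$$

Here $\alpha_i>0$, $\sum_i\alpha_i=1$, and $g$ is a *gauge*, by which we mean a finite sublinear function that is positive away from the origin. With $m=1$ one obtains, up to a linear isomorphism, every proper (closed, convex, pointed and solid) cone of dimension at least two.

Stability analysis of complementarity problems over a cone calls for the limiting coderivative of the projection onto it. Outrata and Sun [10] computed this object for the second-order cone, and Ye and Zhou [14] gave exact formulas for the normal cones to the associated complementarity set. Formulas are also known for polyhedral sets [4], the semidefinite cone [3], circular cones [17] and isotone projection cones [7]. Outside these classes, directional derivatives are available for power cones [6], and directional derivatives and B-subdifferentials for Schatten $p$-norm cones [16]. Ma and Sun [9] proved that the Aubin property is equivalent to strong regularity over $C^2$-cone reducible sets, and that this fails in general. We know of no formula for the limiting coderivative for power cones with general weights, for $p$-order cones with $p\notin\{1,2,\infty\}$, or for the exponential cone. For these cones, the curvature of the cone or of its dual can be unbounded.

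Our main result, Theorem 2, gives the limiting coderivative for every cone (1.1) at every point. Like [10], we first find the regular coderivative and then pass to the limit. We replace the spectral decomposition by a parametrization of the complementarity set which separates the weights from the gauge. The weights enter explicitly, through comparisons of their partial sums. The second-order behaviour of the gauge enters through a single set $H(\gamma,\rho)$, which is evaluated in Theorems 3–5. Section 3 deals with the Aubin property.

We write $K^*$ for the dual cone and $S$ for the metric projection onto $K$. Further, $[m]=\{1,\dots,m\}$, $\alpha(I)=\sum_{i\in I}\alpha_i$, and $a_I$ is the subvector of $a$ indexed by $I$. Quotients of vectors are taken componentwise, and $\Delta$ denotes an increment from the reference point.

The generalized differential notions are those of [12]. The *regular normal cone* $\widehat N_C(\bar x)$ consists of the vectors $v$ with $\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in C$. The *limiting normal cone* $N_C(\bar x)$ is the outer limit of $\widehat N_C(x)$ as $x\to\bar x$ in $C$. The *limiting coderivative* is
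$$D^*S(z)(u^*)=\{z^*\mid(z^*,-u^*)\in N_{\operatorname{gph}S}(z,S(z))\},$$
and the *regular coderivative* $\widehat D^*S$ is defined with $\widehat N$. Limits of sets are in the Painlevé–Kuratowski sense.

## 2 Computation of the Coderivative

For a closed convex cone $K$, let $\Omega=\{(x,s)\in K\times K^*\mid\langle x,s\rangle=0\}$ and
$$\widehat M(x,s)=\{(a,b)\mid-(b,a)\in\widehat N_\Omega(x,s)\},\qquad M(x,s)=\{(a,b)\mid-(b,a)\in N_\Omega(x,s)\}.$$
Thus $(a,b)\in\widehat M(x,s)$ means that $\langle b,\Delta x\rangle+\langle a,\Delta s\rangle\ge-o(\|\Delta x\|+\|\Delta s\|)$ on $\Omega$. By Moreau's decomposition, $\operatorname{gph}S$ is the image of $\Omega$ under $(x,s)\mapsto(x-s,x)$. Hence, with $x=S(z)$ and $s=x-z$,

$$D^*S(z)(u^*)=\{z^*\mid(z^*,u^*-z^*)\in M(x,s)\},\tag{2.1}$$

and likewise for $\widehat D^*S$ and $\widehat M$. It therefore suffices to compute $M$. For an invertible matrix $T$, the definition gives

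$$M_{TK}(Tx,T^{-\top}s)=\{(Ta,T^{-\top}b)\mid(a,b)\in M_K(x,s)\}.\tag{2.2}$$

From now on $K$ is the cone (1.1), $x=(\xi,y)$ and $s=(\sigma,\tau)$. Let $g^\circ(v)=\max\{\langle v,y\rangle\mid g(y)\le1\}$, and consider the compact set
$$\Gamma=\{\gamma=(w,w^*)\mid g(w)=g^\circ(w^*)=\langle w,w^*\rangle=1\}.$$
For $\gamma\in\Gamma$ and $\xi,\sigma\in\mathbb R^m_+$ put
$$x_\gamma(\xi)=(\xi,\ \xi^\alpha w),\qquad s_\gamma(\sigma)=(\sigma,\ -(\sigma/\alpha)^\alpha w^*).$$

**Lemma 1** *One has $K^*=\{(\sigma,\tau)\mid\sigma\ge0,\ g^\circ(-\tau)\le(\sigma/\alpha)^\alpha\}$. The set $\Omega$ is the union of $K\times\{0\}$, $\{0\}\times K^*$ and*
$$\Omega_1=\{(t\,x_\gamma(e),\ t\,s_\gamma(\alpha/e))\mid t>0,\ e\in(0,\infty)^m,\ \gamma\in\Gamma\},$$
$$\Omega_2=\{((\xi,0),(\sigma,0))\mid\xi,\sigma\in\mathbb R^m_+\setminus\{0\},\ \langle\xi,\sigma\rangle=0\}.$$
*The set $\Omega_1$ is open in $\Omega$, and its parametrization by $(t,e,\gamma)$ is a locally bi-Lipschitz homeomorphism.*

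*Proof* The formula for $K^*$ follows from $\inf\{\langle\xi,\sigma\rangle\mid\xi>0,\ \xi^\alpha=1\}=(\sigma/\alpha)^\alpha$ for $\sigma\ge0$. For $x\in K$ and $s\in K^*$,
$$\langle\xi,\sigma\rangle\ge\xi^\alpha(\sigma/\alpha)^\alpha\ge g(y)g^\circ(-\tau)\ge-\langle y,\tau\rangle,$$
and $(x,s)\in\Omega$ means that equality holds throughout.

Let $x,s\ne0$, so that $\xi,\sigma\ne0$. If $\langle\xi,\sigma\rangle=0$, then both $\xi$ and $\sigma$ have a zero entry, and $y=\tau=0$. Otherwise, equality in the arithmetic–geometric mean inequality gives $\xi_i\sigma_i=\alpha_it^2$ for all $i$ and some $t>0$. The remaining equalities give $\gamma=(y/\xi^\alpha,-\tau/(\sigma/\alpha)^\alpha)\in\Gamma$, and we put $e=\xi/t$. These formulas are smooth where $\xi,\sigma>0$, which proves the last assertion. □

On $\Omega_1$ we write $e_0=e^\alpha$ and $\bar e=(e_0,e_1,\dots,e_m)$. For disjoint $I,J\subset[m]$ and $L=[m]\setminus(I\cup J)$, the relations $e_i=\xi_i/t=t\alpha_i/\sigma_i$ give

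$$e_0=t^{\alpha(J)-\alpha(I)}\,c_{IJ}(\xi,\sigma)\prod_{i\in L}e_i^{\alpha_i},\qquad c_{IJ}(\xi,\sigma):=\frac{\prod_{i\in I}\xi_i^{\alpha_i}}{\prod_{j\in J}(\sigma_j/\alpha_j)^{\alpha_j}}.\tag{2.3}$$

Given $\gamma$, we split $a=(a_1,\dots,a_m,a_y)$ and $b=(b_1,\dots,b_m,b_y)$ by
$$a_0=\langle a_y,w^*\rangle,\quad b_0=\langle b_y,w\rangle,\quad a'=a_y-a_0w,\quad b'=b_y-b_0w^*.$$
We call $\bar a=(a_0,\dots,a_m)$, $\bar b=(b_0,\dots,b_m)$ the *radial* part of $(a,b)$, and $(a',b')$ its *angular* part. For the angular part define
$$\widehat H(\gamma)=\{(a',b')\mid a'\perp w^*,\ b'\perp w,\ (-b',a')\in\widehat N_\Gamma(\gamma)\}$$
and, for $\rho\in[0,\infty]$,
$$H(\gamma,\rho)=\operatorname*{Lim\,sup}_{\Gamma\ni\tilde\gamma\to\gamma,\ (0,\infty)\ni\tilde\rho\to\rho}\{(a',b')\mid(a'/\tilde\rho,\ \tilde\rho\, b')\in\widehat H(\tilde\gamma)\}.$$
These are closed cones that depend on $g$ only.

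For the radial part, put $\alpha_0=1$ and let $\bar e\in[0,\infty]^{m+1}$ be arbitrary. Let $R(\bar e)$ be the subspace of pairs $(\bar a,\bar b)$ for which there are $A,B\in\mathbb R^{m+1}$ with

$$\begin{gathered}a_i=e_iA_i,\quad\alpha_iB_i=e_ib_i\quad(0\le i\le m),\\ A_i-B_i=A_0+B_0\quad(1\le i\le m),\qquad A_0=\sum_{i=1}^m\alpha_iA_i.\end{gathered}\tag{2.4}$$

An equation $u=\infty\cdot v$ is to be read as $v=0$.

**Lemma 2**

(i) *The map $R$ is continuous at every $\bar e\in[0,\infty]^{m+1}$ other than $(0,\dots,0)$ and $(\infty,\dots,\infty)$.*

(ii) *Let $e_0=e^\alpha$, let $e_i\to\infty$ for all $i$, and let the direction of $\alpha/e$ converge to that of $\hat\sigma\ne0$. Then $R(\bar e)\to\hat v^\perp\times\mathbb R\hat v$, where $\hat v=(-(\hat\sigma/\alpha)^\alpha,\hat\sigma)$.*

(iii) *Let $e_0=e^\alpha$, let $e\to0$, and let the direction of $e$ converge to that of $\hat\xi\ne0$. Then $R(\bar e)\to\mathbb R\hat v\times\hat v^\perp$, where $\hat v=(\hat\xi^\alpha,\hat\xi)$.*

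*Proof* (i) Append the equation $\bar a+\bar b=\bar u$ to (2.4), and divide each equation containing $e_i$ by $1+e_i$. The result is a square linear system in $(\bar a,\bar b,A,B)$ whose coefficients are continuous on $[0,\infty]^{m+1}$. It suffices to show that this system is nonsingular.

For every value of $e_i$ one has $a_ib_i=\alpha_iA_iB_i$. Therefore
$$\langle\bar a,\bar b\rangle=A_0B_0+\sum_{i=1}^m\alpha_iA_i(A_i-A_0-B_0)=\sum_{i=1}^m\alpha_i(A_i-A_0)^2.$$
If $\bar u=0$, it follows that $\bar a=\bar b=0$, and that $A_i=A_0$ and $B_i=-B_0$ for $i\ge1$. Some entry of $\bar e$ is nonzero, so $A=0$. Some entry is finite, so $B=0$.

(ii) Eliminating $A$ and $B$ gives $R(\bar e)=\{(\bar a,D\bar a+\kappa v)\mid\bar a\perp v,\ \kappa\in\mathbb R\}$, where $v=(-1/e_0,\alpha/e)$ and $D=\operatorname{diag}(-e_0^{-2},\alpha_1e_1^{-2},\dots,\alpha_me_m^{-2})$. Now $D\to0$ and $\mathbb Rv\to\mathbb R\hat v$.

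(iii) Likewise, $R(\bar e)=\{(D^{-1}\bar b+\kappa\bar e,\bar b)\mid\bar b\perp\bar e,\ \kappa\in\mathbb R\}$, and $D^{-1}\to0$. □

One more family of sets is needed on $\Omega_2$. For $\xi,\sigma\ge0$ with disjoint supports $I,J$, put
$$c(\xi,\sigma)=\begin{cases}\infty&\text{if }\alpha(I)>\alpha(J),\\ c_{IJ}(\xi,\sigma)&\text{if }\alpha(I)=\alpha(J),\\0&\text{if }\alpha(I)<\alpha(J).\end{cases}$$
For disjoint $I,J$, for $L=[m]\setminus(I\cup J)$ and for $c\in[0,\infty]$, let $E(I,J,c)$ consist of the pairs $(a,b)$ with
$$b_I=0,\qquad a_J=0,\qquad a_L\ge0,\qquad b_L\ge0$$
that satisfy one further condition. This condition is $b_y=0$ if $c=\infty$, and $a_y=0$ if $c=0$. If $0<c<\infty$, it is

$$\sum_{i\in L}\Big(b_ie_i+\frac{\alpha_ia_i}{e_i}\Big)+\rho\langle b_y,w\rangle-\frac{\langle a_y,w^*\rangle}{\rho}\ge0\quad\text{for all }e_L>0,\ \gamma\in\Gamma,\quad\text{where }\rho=c\prod_{i\in L}e_i^{\alpha_i}.\tag{2.5}$$

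We can now describe the regular coderivative.

**Theorem 1** *Let $(x,s)\in\Omega$.*

(i) *If $s=0$, then $\widehat M(x,s)=F^*\times F$ with $F=K^*\cap x^\perp$. If $x=0$, then $\widehat M(x,s)=F\times F^*$ with $F=K\cap s^\perp$.*

(ii) *If $(x,s)\in\Omega_1$ has the parameters $(t,e,\gamma)$, then*
$$\widehat M(x,s)=\{(a,b)\mid(\bar a,\bar b)\in R(\bar e),\ (a'/e_0,e_0b')\in\widehat H(\gamma)\}.$$

(iii) *If $(x,s)\in\Omega_2$, then $\widehat M(x,s)=E(\operatorname{supp}\xi,\operatorname{supp}\sigma,c(\xi,\sigma))$.*

*Proof* (i) Let $s=0$. Testing with the subsets $K\times\{0\}$ and $\{x\}\times F$ of $\Omega$ gives $b\in F$ and $a\in F^*$. Conversely, let $(a,b)\in F^*\times F$ and let $(\tilde x,\tilde s)\to(x,0)$ in $\Omega$. Then $\langle b,\tilde x-x\rangle\ge0$. Also $\langle a,\tilde s\rangle\ge-o(\|\tilde s\|)$, because all cluster points of $\tilde s/\|\tilde s\|$ lie in $F$. The case $x=0$ is symmetric.

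(ii) On $\Gamma$, the numbers $\langle w^*,\Delta w\rangle$ and $\langle w,\Delta w^*\rangle$ are nonpositive and have the sum $-\langle\Delta w,\Delta w^*\rangle$. Both are therefore of second order, and

$$\pm(w^*,0),\ \pm(0,w)\in\widehat N_\Gamma(\gamma).\tag{2.6}$$

In terms of the parameters, $\langle b,x\rangle+\langle a,s\rangle$ is the smooth function
$$t\Big[\sum_{i=1}^m\Big(b_ie_i+\frac{\alpha_ia_i}{e_i}\Big)+e_0\langle b_y,w\rangle-\frac{\langle a_y,w^*\rangle}{e_0}\Big].$$
By Lemma 1, $(a,b)\in\widehat M(x,s)$ holds exactly when the derivatives of this function in $t$ and $e$ vanish and $(-e_0b_y,a_y/e_0)\in\widehat N_\Gamma(\gamma)$. By (2.6), the last condition is $(a'/e_0,e_0b')\in\widehat H(\gamma)$.

Put $A_i=a_i/e_i$ and $B_i=e_ib_i/\alpha_i$. The derivative in $\log e_i$ is $t\alpha_i(B_i-A_i+A_0+B_0)$. When these derivatives vanish, the derivative in $t$ equals $2(\sum_{i\ge1}\alpha_iA_i-A_0)$. This gives (2.4).

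(iii) Let $I,J$ be the two supports, let $L$ be the remaining indices, and let $\delta=\alpha(I)-\alpha(J)\in(-1,1)$. We treat $\delta\ge0$, the other case being symmetric. Near $(x,s)$, the set $\Omega$ coincides with $\Omega_1\cup\Omega_2$. On $\Omega_2$, the defining inequality of $\widehat M$ is equivalent to $b_I=0$, $a_J=0$, $a_L,b_L\ge0$. Assume these conditions.

Consider a point $(\tilde x,\tilde s)\in\Omega_1$ at a small distance $\varepsilon$ from $(x,s)$. Its parameter $t$ satisfies $t^2=g(\tilde y)g^\circ(-\tilde\tau)=O(\varepsilon^2)$. Since $\tilde\xi_i\tilde\sigma_i=\alpha_it^2$, both $\tilde\xi_J$ and $\tilde\sigma_I$ are $O(\varepsilon^2)$. Hence

$$\langle b,\Delta x\rangle+\langle a,\Delta s\rangle=t\sum_{i\in L}\Big(b_ie_i+\frac{\alpha_ia_i}{e_i}\Big)+\langle b_y,\tilde y\rangle+\langle a_y,\tilde\tau\rangle+O(\varepsilon^2).\tag{2.7}$$

For necessity, keep $\xi_I$, $\sigma_J$, $e_L$ and $\gamma$ fixed and let $t\downarrow0$. By (2.3), $\tilde y=t^{1-\delta}\rho w$ and $\tilde\tau=-t^{1+\delta}w^*/\rho$, where $\rho=c_{IJ}(\xi,\sigma)\prod_Le_i^{\alpha_i}$. If $\delta=0$, we obtain (2.5). If $\delta>0$, the increment $\tilde y$ dominates all others. Then $\langle b_y,w\rangle\ge0$ whenever $g(w)=1$, and so $b_y=0$.

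For sufficiency with $\delta>0$, note that
$$g^\circ(-\tilde\tau)=(\tilde\sigma/\alpha)^\alpha=O(\varepsilon^{2\alpha(I)+\alpha(L)})=O(\varepsilon^{1+\delta}).$$
So (2.7) is at least $-o(\varepsilon)$ when $b_y=0$. If $\delta=0$, then (2.3) gives $e_0=(1+O(\varepsilon))\rho$. Replacing $e_0$ by $\rho$ changes $\tilde y$ and $\tilde\tau$ by $O(\varepsilon^2)$, so (2.5) shows that (2.7) is at least $-O(\varepsilon^2)$. □

We turn to the limiting coderivative. Put
$$W(\gamma,\bar e)=\{(a,b)\mid(\bar a,\bar b)\in R(\bar e),\ (a',b')\in H(\gamma,e_0)\}.$$
For $x\in K$, let $\mathcal F(x)$ be the family of limits of convergent sequences $K^*\cap x_k^\perp$ with $K\ni x_k\to x$. Let
$$\mathcal N(x)=\{(\gamma,\hat\sigma)\mid\hat\sigma\in\mathbb R^m_+\setminus\{0\},\ x=x_\gamma(\xi),\ x\perp s_\gamma(\hat\sigma)\},$$
and define
$$P(x)=\bigcup_{F\in\mathcal F(x)}(F^*\times F)\ \cup\bigcup_{(\gamma,\hat\sigma)\in\mathcal N(x)}\{(a,b)\mid a\perp s_\gamma(\hat\sigma),\ b-(0,b')\in\mathbb Rs_\gamma(\hat\sigma),\ (a',b')\in H(\gamma,\infty)\}.$$
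Dually, for $s\in K^*$, let $\mathcal F^*(s)$ be the family of limits of $K\cap s_k^\perp$ with $K^*\ni s_k\to s$. Let
$$\mathcal N^*(s)=\{(\gamma,\hat\xi)\mid\hat\xi\in\mathbb R^m_+\setminus\{0\},\ s=s_\gamma(\sigma),\ s\perp x_\gamma(\hat\xi)\},$$
and define
$$P^*(s)=\bigcup_{F\in\mathcal F^*(s)}(F\times F^*)\ \cup\bigcup_{(\gamma,\hat\xi)\in\mathcal N^*(s)}\{(a,b)\mid b\perp x_\gamma(\hat\xi),\ a-(0,a')\in\mathbb Rx_\gamma(\hat\xi),\ (a',b')\in H(\gamma,0)\}.$$

Finally, let $(x,s)\in\Omega$ satisfy $\xi^\alpha=\sigma^\alpha=0$, so that $y=\tau=0$. Let $I,J$ be the supports of $\xi,\sigma$, which may be empty.

For $\bar e\in[0,\infty]^{m+1}$ put $I'=\{i\in[m]\mid e_i=\infty\}$ and $J'=\{j\in[m]\mid e_j=0\}$. We call $\bar e$ *admissible* if $I\subset I'\ne[m]$, $J\subset J'\ne[m]$, and the following holds.

- If $(I',J')=(I,J)$, then $e_0=c(\xi,\sigma)\prod_{i\in[m]\setminus(I\cup J)}e_i^{\alpha_i}$.
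- If $(I',J')\ne(I,J)$, then $e_0=\infty$ when $\alpha(I)\ge\alpha(J')$, and $e_0=0$ when $\alpha(I')\le\alpha(J)$. Otherwise $e_0\in[0,\infty]$ is arbitrary.

We call a triple $(I',J',c)$ *admissible* if $I'\supset I$ and $J'\supset J$ are disjoint and nonempty, and the following holds.

- If $\alpha(I')>\alpha(J')$, then $c=\infty$. If $\alpha(I')<\alpha(J')$, then $c=0$.
- If $\alpha(I')=\alpha(J')$, then $c=c(\xi,\sigma)$ when $(I',J')=(I,J)$, $c=0$ when only $I'$ is enlarged, and $c=\infty$ when only $J'$ is enlarged. When both are enlarged, $c\in[0,\infty]$ is arbitrary.

**Theorem 2** *Let $K$ be given by (1.1), let $z\in\mathbb R^{m+n}$, and put $x=S(z)$, $s=x-z$. Then $D^*S(z)$ is given by (2.1), where $M(x,s)$ is as follows.*

(i) *If $\xi>0$ and $\sigma>0$, so that $(x,s)\in\Omega_1$ with parameters $(t,e,\gamma)$, then $M(x,s)=W(\gamma,\bar e)$.*

(ii) *If $\xi>0$ and $s=0$, then $M(x,s)=P(x)$.*

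(iii) *If $\sigma>0$ and $x=0$, then $M(x,s)=P^*(s)$.*

(iv) *In all other cases $\xi^\alpha=\sigma^\alpha=0$, and*
$$M(x,s)=\bigcup_{\substack{\gamma\in\Gamma\\ \bar e\text{ admissible}}}W(\gamma,\bar e)\ \cup\bigcup_{(I',J',c)\text{ admissible}}E(I',J',c)\ \cup\ P(x)\ \cup\ P^*(s),$$
*where $P(x)$ is present only if $s=0$, and $P^*(s)$ only if $x=0$.*

*Proof* By Lemma 1, the four cases are exhaustive. Assertion (i) follows from Theorem 1(ii) and Lemma 2(i), because $\Omega_1$ is open in $\Omega$. In the other cases, we compute the outer limit of $\widehat M$ along each of the four parts of $\Omega$.

*Step 1: the parts $K\times\{0\}$ and $\{0\}\times K^*$.* The first can be used only if $s=0$. Every sequence of closed convex cones has a convergent subsequence, and passing to the dual cone is continuous [12, Theorem 4.18, Corollary 11.35]. By Theorem 1(i), the outer limit is thus the first union in $P(x)$. In the same way, $\{0\}\times K^*$ gives the first union in $P^*(s)$.

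*Step 2: limits along $\Omega_1$ belong to the stated sets.* Let points of $\Omega_1$ converge to $(x,s)\notin\Omega_1$. Then $t\to0$. Passing to a subsequence, we may assume that $\gamma$ converges and that $\bar e$ converges in $[0,\infty]^{m+1}$. Let $I'$ and $J'$ be the sets of indices in $[m]$ with $e_i\to\infty$ and $e_i\to0$. Since $te\to\xi$ and $t\alpha/e\to\sigma$, they contain the supports $I$ and $J$ of $\xi$ and $\sigma$.

If $I'=[m]$, then $s=0$ and $e_0\to\infty$. We may assume that the direction of $\alpha/e$ converges to that of some $\hat\sigma$, and then $(\gamma,\hat\sigma)\in\mathcal N(x)$ for the limit $\gamma$. Theorem 1(ii) and Lemma 2(ii) place all limits in the second union in $P(x)$. This always happens in case (ii). Symmetrically, $J'=[m]$ leads to $P^*(s)$, and this always happens in case (iii).

Otherwise, Lemma 2(i) places all limits in the set $W$ associated with the limits of $\gamma$ and $\bar e$. We must check that the limit of $\bar e$ is admissible. If $(I',J')=(I,J)$, this is (2.3). If not, put $T=-\log t\to\infty$. Then
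$$\log e_0=(\alpha(I)-\alpha(J'))T+\sum_{i\in I'\setminus I}\alpha_i\log e_i+\sum_{j\in J'\setminus J}\alpha_j(T+\log e_j)+O(1).$$
Each term of the two sums tends to $+\infty$; for the second sum, this is because $t/e_j\to0$. At least one such term is present. Hence $e_0\to\infty$ if $\alpha(I)\ge\alpha(J')$. Symmetrically, $e_0\to0$ if $\alpha(I')\le\alpha(J)$.

*Step 3: these sets are attained.* Suppose that a curve $e(t)>0$ has the following properties as $t\downarrow0$: the points of $\Omega_1$ with parameters $(t,e(t),\gamma)$ converge to $(x,s)$, the subspaces $R(\bar e(t))$ converge to a subspace $R_0$, and $e_0(t)=Ct^{-\delta}\to\rho$ for some constants $C>0$ and $\delta\in\mathbb R$. We claim that

$$\{(a,b)\mid(\bar a,\bar b)\in R_0,\ (a',b')\in H(\gamma,\rho)\}\subset M(x,s).\tag{2.8}$$

Take sequences $\gamma_k$, $\rho_k$, $(a_k',b_k')$ as in the definition of $H(\gamma,\rho)$. If $\rho\in\{0,\infty\}$, choose $t_k\downarrow0$ with $e_0(t_k)=\rho_k$. If $0<\rho<\infty$, rescale $a_k'$ and $b_k'$ so that $\rho_k=\rho$, and choose any $t_k\downarrow0$. Approximate $(\bar a,\bar b)$ by elements of $R(\bar e(t_k))$. Theorem 1(ii), applied with the parameters $(t_k,e(t_k),\gamma_k)$, proves (2.8).

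It remains to exhibit the curves. We always take $e_i=\xi_i/t$ on $I$ and $e_j=t\alpha_j/\sigma_j$ on $J$.

Let $s=0$ and $(\gamma,\hat\sigma)\in\mathcal N(x)$. If $\xi>0$, then $\hat\sigma$ is a positive multiple of $\alpha/\xi$ by Lemma 1, and the curve $e=\xi/t$ suffices. If $\xi^\alpha=0$, then the support of $\hat\sigma$ is disjoint from $I$. Take $e_i=\alpha_it^{-1/3}/\hat\sigma_i$ on that support and $e_i=t^{-2/3}$ on the remaining indices outside $I$. Lemma 2(ii) and (2.8) give the second union in $P(x)$. The argument for $P^*(s)$ is symmetric.

Now let $\bar e$ be admissible and $\gamma\in\Gamma$. Keep $e_i$ constant for $i\notin I'\cup J'$. If $(I',J')=(I,J)$, then (2.3) shows that $e_0(t)$ has the required limit. Otherwise, for $\theta\in(0,1)$, take $e_i=t^{-\theta}$ on $I'\setminus I$ and $e_j=t^{1-\theta}$ on $J'\setminus J$. Then $e_0(t)=Ct^{-\delta(\theta)}$ with the strictly increasing function
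$$\delta(\theta)=(1-\theta)(\alpha(I)-\alpha(J'))+\theta(\alpha(I')-\alpha(J)).$$
It is positive if $\alpha(I)\ge\alpha(J')$ and negative if $\alpha(I')\le\alpha(J)$. In the remaining case, it takes positive, negative and zero values on $(0,1)$. When $\delta(\theta)=0$, we can prescribe $C$ by multiplying one of the new coordinates by a constant. So every admissible $e_0$ is reached, and (2.8) gives $W(\gamma,\bar e)\subset M(x,s)$.

*Step 4: the part $\Omega_2$.* It can be used only in case (iv). Consider a sequence in $\Omega_2$ converging to $(x,s)$, with constant supports $I',J'$ and with $c_k=c(\xi^k,\sigma^k)\to c$. By the definition of $c(\cdot,\cdot)$, the triples $(I',J',c)$ arising in this way are exactly the admissible ones. Moreover,
$$\operatorname{Lim\,sup}E(I',J',c_k)\subset E(I',J',c).$$
This is clear if $0<c<\infty$ or if $c_k$ is constant. If finite values $c_k$ tend to $\infty$, put $e_L=(1,\dots,1)$ in (2.5) and divide by $c_k$; in the limit, $b_y=0$. The case $c_k\to0$ is symmetric.

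Conversely, let $(I',J',c)$ be admissible. If $\alpha(I')\ne\alpha(J')$ or $0<c<\infty$, we can keep $c_k=c$, and Theorem 1(iii) gives $E(I',J',c)\subset M(x,s)$. By symmetry, it remains to consider $\alpha(I')=\alpha(J')$ and $c=\infty$. In this case $J'\ne J$. Let $(a,b)\in E(I',J',\infty)$ and $L=[m]\setminus(I'\cup J')$.

If $L\ne\emptyset$, we may assume that $a_L,b_L>0$, because $M(x,s)$ is closed. The sum in (2.5) is then at least a positive multiple of
$$\max_{i\in L}\max(e_i,1/e_i)\ge\prod_{i\in L}e_i^{-\alpha_i}.$$
Since $b_y=0$, we get $(a,b)\in E(I',J',c_k)$ for all large $k$.

If $L=\emptyset$, let $\bar e$ equal $\infty$ on $I'\cup\{0\}$ and $0$ on $J'$. It is admissible because $\alpha(I')>\alpha(J)$. Choose $\gamma$ with $a_y=g(a_y)w$. Then $a'=b'=0$, and (2.4) holds with $A=B=0$. So $(a,b)\in W(\gamma,\bar e)\subset M(x,s)$ by Step 3. □

The families $\mathcal F(x)$ are easy to list when $g$ is differentiable away from the origin. By Lemma 1, each cone $K^*\cap x_k^\perp$ is then $\{0\}$, a ray $\mathbb R_+s_{\gamma_k}(\alpha/\xi^k)$, a coordinate face, or $K^*$. Together with the curves of Step 3, this shows that $\mathcal F(x)$ consists of

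- the rays $\mathbb R_+s_\gamma(\hat\sigma)$ with $(\gamma,\hat\sigma)\in\mathcal N(x)$;
- the cones $\{(\sigma,0)\mid\sigma\ge0,\ \operatorname{supp}\sigma\subset J\}$, where $J\ne[m]$ is disjoint from $\operatorname{supp}\xi$ and may be empty;
- the cone $K^*$, if $x=0$.

The dual description of $\mathcal F^*(s)$ holds when $g^\circ$ is differentiable away from the origin.

For $m=1$, Theorem 2 becomes shorter. Write $x_\gamma=(1,w)$, $s_\gamma=(1,-w^*)$ and
$$V(\gamma,\rho)=\{(a,b)\mid a\perp s_\gamma,\ b\perp x_\gamma,\ (a',b')\in H(\gamma,\rho)\}.$$
On this set, $\langle a,b\rangle=\langle a',b'\rangle$.

**Corollary 1** *Let $m=1$, $r_1,r_2>0$, $x\in K\setminus\{0\}$ and $s\in K^*\setminus\{0\}$. Then*
$$\begin{aligned}M(r_1x_\gamma,r_2s_\gamma)&=V(\gamma,\sqrt{r_1/r_2}),\\
M(x,0)&=\bigcup_{F\in\mathcal F(x)}(F^*\times F)\cup\bigcup_{\gamma:\,x\in\mathbb R_+x_\gamma}V(\gamma,\infty),\\
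M(0,s)&=\bigcup_{F\in\mathcal F^*(s)}(F\times F^*)\cup\bigcup_{\gamma:\,s\in\mathbb R_+s_\gamma}V(\gamma,0),\\
M(0,0)&=\bigcup_{F\in\mathcal F(0)}(F^*\times F)\cup\bigcup_{F\in\mathcal F^*(0)}(F\times F^*)\cup\bigcup_{\gamma\in\Gamma,\ 0\le\rho\le\infty}V(\gamma,\rho).\end{aligned}$$

*Proof* There are no admissible triples, and the admissible vectors are those with $e_0=e_1\in(0,\infty)$. For them, (2.4) reads $a_0=a_1$, $b_0=-b_1$. The radial conditions in $P$ and $P^*$ are the same. □

It remains to evaluate $H$. We begin with the gauges of the $p$-order and power cones.

**Theorem 3** *Let $g=\|\cdot\|_p$ with $1<p<\infty$, and let $Z=\{k\mid w_k=0\}$. Then $H(\gamma,\rho)$ consists of the pairs with $a'\perp w^*$ and $b'\perp w$ that satisfy the following conditions.*

(i) *For $0<\rho<\infty$: $\rho^2b'_k=(p-1)|w_k|^{p-2}a'_k$ for all $k$. For $k\in Z$, the factor $|w_k|^{p-2}$ is $0$, $1$ or $\infty$ according as $p>2$, $p=2$ or $p<2$.*

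(ii) *For $\rho=\infty$: $b'=0$ if $p\ge2$. If $p<2$, then $b'_k=0$ for $k\notin Z$ and $a'_kb'_k\ge0$ for $k\in Z$.*

(iii) *For $\rho=0$: $a'=0$ if $p\le2$. If $p>2$, then $a'_k=0$ for $k\notin Z$ and $a'_kb'_k\ge0$ for $k\in Z$.*

*Proof* Replacing $g$ by $g^\circ$ interchanges $w$ and $w^*$, replaces $(a',b')$ by $(-b',-a')$, and replaces $\rho$ by $1/\rho$. The assertions are invariant under this operation, so we may assume that $p\ge2$.

Then $w^*_k=|w_k|^{p-1}\operatorname{sgn}w_k$, and $\Gamma$ is a $C^1$ manifold with tangent space $\{(v,D_wv)\mid v\perp w^*\}$, where $D_w=(p-1)\operatorname{diag}(|w_k|^{p-2})$. Since $D_ww=(p-1)w^*$, we obtain
$$\widehat H(\gamma)=\{(a',D_wa')\mid a'\perp w^*\}.$$
The matrix $D_w$ is continuous in $w$. This proves (i), (ii), the case $p=2$ of (iii), and the necessity of the conditions in (iii).

Let $p>2$, and let $(a',b')$ satisfy the conditions in (iii). By closedness, we may assume that $a_k'b_k'>0$ for $k\in Z$. For small $\rho$, define $w^\rho$ on $Z$ by $(p-1)(w_k^\rho)^{p-2}=\rho^2b_k'/a_k'$. Off $Z$, let $w^\rho$ be the positive multiple of $w$ for which $\|w^\rho\|_p=1$. Then $w^\rho\to w$ as $\rho\downarrow0$. Put
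$$b^\rho=b'-\langle b',w^\rho\rangle(w^\rho)^*,\qquad a^\rho=\rho^2D_{w^\rho}^{-1}b^\rho=\rho^2D_{w^\rho}^{-1}b'-\frac{\rho^2\langle b',w^\rho\rangle}{p-1}w^\rho.$$
Then $(a^\rho/\rho,\rho b^\rho)\in\widehat H(w^\rho,(w^\rho)^*)$ and $(a^\rho,b^\rho)\to(a',b')$. □

Theorems 2 and 3 and the list of $\mathcal F(x)$ give $D^*S$ explicitly for all weights, all dimensions and all $1<p<\infty$. For $m=1$ and $p=2$, Corollary 1 is [10, Theorem 2]. The number $\rho^2/(1+\rho^2)$ is the parameter called $\alpha$ in [10, (2.5)].

Next let $n=2$ and let $g$ be arbitrary. Let $\vartheta$ and $\vartheta^*$ be the polar angles of $w$ and $w^*$. The map $\gamma\mapsto(\vartheta,\vartheta^*)$ is locally bi-Lipschitz and takes $\Gamma$ locally onto an arc $\Lambda$ along which both coordinates are nondecreasing. Horizontal segments of $\Lambda$ correspond to edges of the unit ball, and vertical segments to corners.

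Let $\Theta$ be the counterclockwise rotation by $\pi/2$, and write $a'=\lambda\Theta w^*$, $b'=\nu\Theta w$. Then $\langle a',b'\rangle=\lambda\nu$. On $\Gamma$,
$$\langle b',\Delta w\rangle-\langle a',\Delta w^*\rangle=\nu\|w\|^2\Delta\vartheta-\lambda\|w^*\|^2\Delta\vartheta^*+o(\|\Delta\gamma\|).$$
Consequently,

$$(a',b')\in\widehat H(\gamma)\iff(-\nu\|w\|^2,\ \lambda\|w^*\|^2)\in\widehat N_\Lambda(\vartheta,\vartheta^*).\tag{2.9}$$

For $0<\rho<\infty$, the set $H(\gamma,\rho)$ is thus given by $(-\rho^2\nu\|w\|^2,\lambda\|w^*\|^2)\in N_\Lambda(\vartheta,\vartheta^*)$. The other sets needed in Corollary 1 take only five forms. To describe them, we classify the left and right branches of $\Lambda$ at $\gamma$ by their shape sufficiently near $\gamma$:

| set | type h | type v |
|---|---|---|
| $H(\gamma,\infty)$ | Lipschitz graph over $\vartheta$ | vertical segment |
| $H(\gamma,0)$ | horizontal segment | Lipschitz graph over $\vartheta^*$ |
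| $\bigcup_{0\le\rho\le\infty}H(\gamma,\rho)$ | horizontal segment | vertical segment |

**Theorem 4** *Let $n=2$ and let $g$ be any gauge. Each of the three sets in the table is determined by the types of the left and right branches, in this order, as follows:*

- *for* (h,h): $\{\nu=0\}$;
- *for* (v,v): $\{\lambda=0\}$;
- *for* (h,v): $\{\lambda\nu=0\}\cup\{\lambda\le0,\ \nu\le0\}$;
- *for* (v,h): $\{\lambda\nu=0\}\cup\{\lambda\ge0,\ \nu\ge0\}$;
- *if some branch is of neither type:* $\{\lambda\nu\ge0\}$.

*Proof* The second row of the table follows from the first by passing to $g^\circ$. Let $X$ be the set in the first or the third row. It is closed and invariant under separate positive scalings of $\lambda$ and $\nu$. So it either contains or misses each open quadrant. Since $\Lambda$ is monotone and continues in both directions from each point, no regular normal has two nonzero entries of the same sign. By (2.9), $X\subset\{\lambda\nu\ge0\}$.

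Suppose that $X$ misses $\{\lambda>0,\nu>0\}$. Then there are an open subarc around $\gamma$ and a number $\ell\ge0$ such that no point of the subarc has a regular normal $(-k,1)$ with $k>\ell$. For the third row, we can take $\ell=0$. Indeed, otherwise we could take such normals $(-k_j,1)$ at points $\gamma_j\to\gamma$, with $k_j\to\infty$ for the first row. The choice $\rho_j=\sqrt{k_j}$ would then produce a point of $X$ in that quadrant.

It follows that $f_k=\vartheta^*-k\vartheta$ has no local maximum on the subarc when $k>\ell$. Let $q_1$ precede $q_2$ on the subarc, and suppose that $\Delta\vartheta^*>\ell\Delta\vartheta$ between them. Choose $k>\ell$ with $f_k(q_2)>f_k(q_1)$. Having no local maximum, $f_k$ is nondecreasing beyond $q_2$. Hence, beyond $q_2$, the coordinate $\vartheta$ is a Lipschitz function of $\vartheta^*$ with derivative in $[0,1/k]$ almost everywhere. A positive derivative $d$ would give the excluded normal $(-1/d,1)$. So the subarc is vertical beyond $q_2$.

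The subarc is therefore an $\ell$-Lipschitz graph over $\vartheta$ followed by a vertical segment, where either part may be absent. The types at $\gamma$ are then (h,h), (h,v) or (v,v). Rotating $\Lambda$ by $\pi$, we see likewise that if $X$ misses $\{\lambda<0,\nu<0\}$, then the types are (h,h), (v,h) or (v,v). This proves the last assertion. It also shows that $X$ contains the quadrant stated in each of the two mixed cases.

At interior points of a part of type h, the regular normals satisfy $|\nu|\le C|\lambda|$, with $C=0$ for the third row. At points of differentiability, they form a line on which $\lambda$ takes all values. Such a part therefore contributes exactly $\{\nu=0\}$ to $X$. A vertical part contributes exactly $\{\lambda=0\}$. Finally, at a point of type (h,v) all regular normals have $\lambda\le0$, and at a point of type (v,h) they have $\lambda\ge0$. This excludes the other open quadrant. □

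Let $K\subset\mathbb R^3$ be a proper cone. By the one-sided continuity of normals to a planar convex curve, $\mathcal F(x)$ for $x\ne0$ consists of $\{0\}$, the cone $K^*\cap x^\perp$ and its extreme rays. The family $\mathcal F(0)$ consists of all faces of $K^*$, and the dual statements hold for $\mathcal F^*$. Thus (2.2), Corollary 1 and Theorem 4 give $D^*S(z)$ explicitly for all $z\in K\cup(-K^*)$. At the remaining points, they express it through $N_\Lambda$. No curvature enters at the vertex.

Our third evaluation holds in every dimension. The gauges on $\mathbb R^n$, with locally uniform convergence, form a Baire space. The next result is in the spirit of the genericity theorems of Zamfirescu [15] and of Borwein and Wang [1], and its category argument is Fort's [5].

**Theorem 5** *Let $n\ge2$ and $Q(\gamma)=\{(a',b')\mid a'\perp w^*,\ b'\perp w,\ \langle a',b'\rangle\ge0\}$. For every gauge, $H(\gamma,\rho)\subset Q(\gamma)$. For all $g$ in a residual set, $g$ and $g^\circ$ are differentiable away from the origin, and $H(\gamma,\rho)=Q(\gamma)$ for all $\gamma\in\Gamma$ and all $\rho\in[0,\infty]$.*

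*Proof* Near $\gamma$, the graph of $\partial g$ consists of the points $(r\tilde w,\tilde w^*)$ with $r$ near $1$ and $(\tilde w,\tilde w^*)\in\Gamma$. If $(a',b')\in\widehat H(\gamma)$, then $b'\perp w$, and so $(-b',a')$ is a regular normal to this graph. Coderivatives of maximal monotone maps are positive semidefinite [11, Theorem 2.1]. Hence $\langle a',b'\rangle\ge0$, which proves the inclusion. Generic differentiability of $g$ and $g^\circ$ is Klee's theorem [8].

Consider the closed set $\mathcal Z(g)=\{(\gamma,a',b')\mid\gamma\in\Gamma,\ (a',b')\in H(\gamma,1)\}$. If $g_k\to g$, the corresponding sets $\Gamma_k$ converge to $\Gamma$ by Attouch's theorem [12, Theorem 12.35]. Along a subsequence, every limiting normal to $\Gamma$ is a limit of regular normals to $\Gamma_k$ [12, Exercise 6.18]. In view of (2.6), $\mathcal Z$ is inner semicontinuous.

For each $U$ in a countable base of $\mathbb R^{4n}$, the set $\{g\mid\mathcal Z(g)\cap U\ne\emptyset\}$ is therefore open, and its boundary is nowhere dense. Let $g$ lie outside all these boundaries. Then $\mathcal Z(g)$ contains every limit of points of $\mathcal Z(g_k)$ with $g_k\to g$.

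Take $\gamma\in\Gamma$ and $(a',b')\in Q(\gamma)$ with $\kappa=\langle a',b'\rangle>0$. Choose a basis that starts with $a'$, continues with a basis of $\{w^*,b'\}^\perp$, and ends with $w$. In these coordinates and their duals, $w$ and $w^*$ both equal the last unit vector, and $b'=\kappa a'$.

Let $C_\varepsilon$ be the convex hull of $\{g\le1\}$ and the ellipsoid centred at $w$ with semiaxis $\varepsilon$ along $w$ and all other semiaxes $\sqrt{\varepsilon/\kappa}$. Its gauge $g_\varepsilon$ tends to $g$ as $\varepsilon\downarrow0$. Near $w^*$, the support function of $C_\varepsilon$ is that of the ellipsoid, whose principal curvatures at $(1+\varepsilon)w$ all equal $\kappa$. So near $\gamma_\varepsilon=((1+\varepsilon)w,w^*/(1+\varepsilon))$, the set $\Gamma_\varepsilon$ is a smooth manifold. Its tangent space at $\gamma_\varepsilon$ is $\{(v,\kappa v/(1+\varepsilon))\mid v\perp w^*\}$. Hence $(\gamma_\varepsilon,a',b'/(1+\varepsilon))\in\mathcal Z(g_\varepsilon)$, and in the limit $(a',b')\in H(\gamma,1)$.

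Such pairs are dense in $Q(\gamma)$, so $H(\gamma,1)=Q(\gamma)$. Scaling gives the equality for $0<\rho<\infty$, and outer semicontinuity in $\rho$ gives it for $\rho=0$ and $\rho=\infty$. □

*Example 1* Let $K$ be the exponential cone, the closure of $\{x\in\mathbb R^3\mid x_2>0,\ x_2\exp(x_1/x_2)\le x_3\}$, and let $z=(0,0,1)$. Then $K^*\cap z^\perp=\mathbb R_+(0,1,0)$. In the section $x_3=1$, one side of the boundary at $z$ is the curve $x_1=-x_2\log x_2$. It has no corners, and its curvature is unbounded near $z$. The corresponding branch is of neither type for $H(\gamma,\infty)$. Corollary 1 and Theorem 4 give
$$D^*S(z)(u)=\{u\}\cup\{(u_1,\theta u_2,u_3)\mid\theta\in[0,1]\}\cup\{(\theta u_1,0,u_3)\mid\theta\in[0,1]\},$$
where the middle term is present only if $u_2\ge0$. At a nonzero boundary point of the second-order cone, the last segment is replaced by a single point.

## 3 Stability of Complementarity Constraints

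Let $\Phi$ be continuously differentiable, and consider the solution map
$$\Sigma(\eta)=\{x\in K\mid\Phi(\eta,x)\in K^*,\ \langle x,\Phi(\eta,x)\rangle=0\}.$$
It has the *Aubin property* around $(\bar\eta,\bar x)\in\operatorname{gph}\Sigma$ if there are a constant $l$ and a neighbourhood $\mathcal V$ of $\bar x$ such that $\operatorname{dist}(x,\Sigma(\eta_2))\le l\|\eta_1-\eta_2\|$ for all $\eta_1,\eta_2$ near $\bar\eta$ and all $x\in\Sigma(\eta_1)\cap\mathcal V$.

Put $\bar s=\Phi(\bar\eta,\bar x)$, $G=\Phi'_x(\bar\eta,\bar x)$ and $G_\eta=\Phi'_\eta(\bar\eta,\bar x)$. Throughout this section, $G_\eta$ is assumed to be surjective. The following statement is obtained as in [10, Section 3]. Section 2 supplies the set $M$ that it requires.

**Theorem 6** *The map $\Sigma$ has the Aubin property around $(\bar\eta,\bar x)$ if and only if*

$$(a,-G^\top a)\in M(\bar x,\bar s)\ \Longrightarrow\ a=0.\tag{3.1}$$

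*If $(\bar\eta,\bar x)$ locally minimizes a $C^1$ function $f$ on $\operatorname{gph}\Sigma$, then $\nabla f(\bar\eta,\bar x)=(G_\eta^\top a,\ b+G^\top a)$ for some $(a,b)\in M(\bar x,\bar s)$.*

*Proof* The graph of $\Sigma$ is the preimage of $\Omega$ under $(\eta,x)\mapsto(x,\Phi(\eta,x))$, whose Jacobian is surjective. By [12, Exercise 6.7], its limiting normal cone is
$$\{-(G_\eta^\top a,\ b+G^\top a)\mid(a,b)\in M(\bar x,\bar s)\}.$$
Apply the Mordukhovich criterion [12, Theorem 9.40] and the first-order condition [12, Theorem 6.12]. □

*Example 2* Let $K=\{(\xi,y)\in\mathbb R\times\mathbb R^2\mid\|y\|_p\le\xi\}$ with $1<p<\infty$. Take $\bar x=(1,1,0)$, $\bar\eta=0$ and $\Phi(\eta,x)=G(x-\bar x)+\eta$, where $G=\operatorname{diag}(1,1,-1)$.

If $p\ge2$, every $(a,b)\in M(\bar x,0)$ satisfies $b_3=0$ and $\langle a,b\rangle\ge0$, by Corollary 1 and Theorem 3. For $b=-G^\top a$, this forces $a=0$. If $p<2$, the pair $a=b=(0,0,1)$ violates (3.1). So $\Sigma$ has the Aubin property around $(0,\bar x)$ exactly when $p\ge2$, although the tangent cone to $K$ at $\bar x$ does not depend on $p$.

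At the vertex of a three-dimensional cone with a smooth, strictly convex base, one criterion serves for all such cones. Conditions of the type (b) below appear for the second-order cone in Yang and Yuan's study of global unique solvability [13].

**Corollary 2** *Let $K\subset\mathbb R^3$ be a proper cone whose compact base has neither edges nor corners, and let $\bar x=\bar s=0$. Then $\Sigma$ has the Aubin property around $(\bar\eta,0)$ if and only if*

(a) *$\det G>0$;*

(b) *$\langle x,Gx\rangle>0$ on $\operatorname{bd}K\setminus\{0\}$, and $\langle s,G^{-1}s\rangle>0$ on $\operatorname{bd}K^*\setminus\{0\}$;*

(c) *no nonzero $a\in K$ satisfies $-G^\top a\in K^*$.*

*Proof* We test (3.1) on each term of $M(0,0)$ in Corollary 1. The faces of $K$ and $K^*$ are $\{0\}$, the boundary rays and the cones themselves. On the corresponding terms, (3.1) amounts to the nonsingularity of $G$, to (b), and to (c), respectively. Assume these conditions.

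By Theorem 4, what remains is the following requirement for every nonzero $x\in K$ and nonzero $s\in K^*$ with $x\perp s$: if $a\ne0$, $a\perp s$ and $a\perp Gx$, then $\langle a,Ga\rangle>0$. Since $\langle x,Gx\rangle>0$, such a vector $a$ exists, and $(x,a)$ is a basis of $s^\perp$. In this basis, the form $\langle\cdot,G\,\cdot\rangle$ has a triangular matrix with determinant $\langle x,Gx\rangle\langle a,Ga\rangle$. By the cofactor formula, this determinant has the sign of $\det G\cdot\langle s,G^{-1}s\rangle$. The requirement is therefore equivalent to (a). □

## 4 Conclusion

Separating the weights from the gauge in the complementarity set leads to an exact formula for the limiting coderivative of the projection onto every cone (1.1). The formula is explicit for the $\ell_p$-norms with $1<p<\infty$ and for a residual set of gauges. For an arbitrary proper cone in $\mathbb R^3$, it is explicit on the cone and on its polar, and elsewhere it involves only the normal cone to a monotone planar curve. For other gauges in dimension $n\ge3$, Theorem 2 remains exact, but $H(\gamma,\rho)$ has to be computed from the gauge at hand.
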